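\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cro}{cr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{ex}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Recognising Young diagrams from spectral fluctuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study random matrices with i.i.d.\ entries on a large dilation of an arbitrary finite set of boxes, and zeros elsewhere. The entries are standardised, have finite moments, and are either real or complex with $\E\xi^2=0$. In each of these two classes, the limiting covariances of the power sums of the squared singular values tell whether the set is a Young diagram, up to permutations of rows and columns. If the fourth cumulant of the entries is nonzero, they also identify, up to conjugation, a generic Young diagram with a given number of corners, although not every one. If it is zero, they say no more about a Young diagram than the limiting moments do. For complex Gaussian entries, an exact identity of degree four recognises Young diagrams at any finite size.
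\end{abstract}

\section{Introduction}

Let $X$ be a random matrix with i.i.d.\ entries on a prescribed set of boxes, its \emph{shape}, and zeros elsewhere. Cunden, Ligab\`o and Monni~\cite{CLM} proposed to study the spectrum of $XX^*$ when the shape is a Young diagram, and found the limiting distribution for the dilations of a staircase. Gaussian matrices of this kind had appeared before in free probability, character theory and the theory of biorthogonal ensembles~\cite{DH,FS,AMW,FW}. The limit theorem was extended to self-conjugate diagrams by Bisi and Cunden~\cite{BC}, and to all diagrams by Bisi, Cunden, Hartarsky and Wagner~\cite{BCHW}. The latter authors showed that one cannot `hear' the diagram: many diagrams share the same limit.

These works assume from the start that the shape is a Young diagram. Here we allow any shape and ask: \emph{can one tell from the spectrum that the shape is a Young diagram?} The limiting spectral distribution does not suffice for this, but the fluctuations around it do.

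Our main results concern dilations of a fixed shape, with standardised entries that have finite moments and are real or satisfy $\E\xi^2=0$. Theorem~\ref{thm:cov} shows that, in either class, the limiting covariances recognise Young diagrams among all shapes. Theorem~\ref{thm:hear} shows that they identify a generic diagram up to conjugation, in contrast with~\cite{BCHW}, precisely when the fourth cumulant of the entries is nonzero. For complex Gaussian entries we also give an exact test at finite size (Theorem~\ref{thm:finite}) and a quantitative form of it (Proposition~\ref{prop:stable}).

\section{Shapes and Young diagrams}\label{sec:shapes}

Write $[n]=\{1,\dots,n\}$. A \emph{shape} is a nonempty set $S\subset[m]\times[n]$. We denote its indicator matrix by $A$ and its rows by $S_i=\{j\colon(i,j)\in S\}$. Two shapes are \emph{equivalent} if they differ only by permutations of rows and of columns, and by empty rows and columns. The \emph{dilation} $NS$ has an $N\times N$ block in place of each box of $S$.

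A partition $\lambda$ is identified with its Young diagram $\{(i,j)\colon 1\le j\le\lambda_i\}$, and $\lambda'$ is its conjugate. A \emph{Young shape} is a shape equivalent to a Young diagram.

\begin{dfn}
A \emph{crossing} of $S$ is a $2\times2$ submatrix of $A$ equal to
$\left(\begin{smallmatrix}1&0\\0&1\end{smallmatrix}\right)$ or
$\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. The number of crossings is
\begin{equation}\label{eq:cr}
\cro(S)=\sum_{i<i'}|S_i\setminus S_{i'}|\,|S_{i'}\setminus S_i|.
\end{equation}
\end{dfn}

The sum vanishes exactly when the rows are totally ordered by inclusion. This gives the classical fact~\cite{MP} that $S$ is a Young shape if and only if $\cro(S)=0$.

We need coordinates on Young diagrams. Let $\lambda$ have $r$ distinct parts $\ell_1>\dots>\ell_r$, with multiplicities $a_1,\dots,a_r$. We say that $\lambda$ has $r$ \emph{corners}. Put $\ell_{r+1}=0$ and $b_k=\ell_k-\ell_{k+1}$. The $2r$ positive integers $(a,b)$ are arbitrary and determine $\lambda$. The \emph{peaks} and \emph{valleys} of $\lambda$ are
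\[
p_k=a_1+\dots+a_k+\ell_k\quad(1\le k\le r),\qquad
v_k=a_1+\dots+a_k+\ell_{k+1}\quad(0\le k\le r).
\]
They are the values of $i+j$ at the turning points and the two ends of the border of $\lambda$. Since
\begin{equation}\label{eq:ab}
a_k=p_k-v_{k-1},\qquad b_k=p_k-v_k,
\end{equation}
the \emph{word} $v_0p_1v_1\cdots p_rv_r$ determines $\lambda$. The reversed word is the word of $\lambda'$.

\section{$S$-shaped random matrices}\label{sec:model}

Throughout, $\xi$ is a random variable with finite moments of all orders, $\E\xi=0$ and $\E|\xi|^2=1$. We assume that either $\xi$ is real ($\beta=1$) or $\E\xi^2=0$ ($\beta=2$). Its fourth cumulant is
\[
\kappa=\E|\xi|^4-1-\frac2\beta .
\]
Thus $\kappa=0$ for real and complex Gaussians, and $\kappa=-2$ for random signs.

Let $X_N$ have independent copies of $\xi$ on $NS$ and zeros elsewhere, and set $W_N=\frac1NX_NX_N^*$. For $k,l\ge1$ define the \emph{limiting moments} and \emph{limiting covariances}
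\[
M_k=\lim_{N\to\infty}\frac1N\E\Tr W_N^k,\qquad
c_{kl}=\lim_{N\to\infty}\Cov\bigl(\Tr W_N^k,\Tr W_N^l\bigr),
\]
and the series
\[
M(z)=\sum_{k\ge1}\frac{M_k}{z^k},\qquad \zeta(z)=z-M(z),\qquad
C(z_1,z_2)=\sum_{k,l\ge1}\frac{c_{kl}}{kl}\,z_1^{-k}z_2^{-l}.
\]

By the moment method, $M_k$ counts plane trees with $k$ edges whose vertices are labelled alternately by rows and columns, starting with a row at the root, so that every edge is a box of $S$. (The count in~\cite{CLM,BC,BCHW} applies to any shape.) Give each edge the weight $1/z$. Let $y_i(z)$ and $w_j(z)$ be the generating functions of such labelled trees when the root is row $i$ and column $j$, respectively. Removing the first edge at the root gives
\begin{equation}\label{eq:trees}
y_i=1+\sum_jA_{ij}\Pi_{ij},\qquad w_j=1+\sum_iA_{ij}\Pi_{ij},\qquad
\text{where }\ \Pi_{ij}=\frac{y_iw_j}{z},
\end{equation}
and $M=\sum_i(y_i-1)=\sum_{(i,j)\in S}\Pi_{ij}$. The system~\eqref{eq:trees} is polynomial in $1/z$, $y$, $w$, with invertible Jacobian at $1/z=0$. Hence $(y,w)$ is its unique solution analytic at $z=\infty$, and it is algebraic.

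We look at three cases first.

\subsection{Full matrices}
If $S$ is a single box, the $M_k$ are the Catalan numbers. For $\kappa=0$, the classical covariance formula for sample covariance matrices~\cite{J,BS} can be written as
\begin{equation}\label{eq:wishart}
C(z_1,z_2)=\frac2\beta\log\frac{\zeta(z_1)-\zeta(z_2)}{z_1-z_2}.
\end{equation}

\subsection{Young diagrams}\label{sec:known}
For the staircase $(r,r-1,\dots,1)$ one has $M_k=\frac r{k+1}\binom{(r+1)k}{k}$, see~\cite{CLM}. By~\cite[Theorem 3.6 and Corollary 3.7]{BCHW}, two Young diagrams have the same $M_k$ for all $k\ge1$ if and only if they have equally many boxes on each line $i+j=\text{const}$. Each such class contains exactly one partition without repeated parts.

\subsection{A crossing}
If $S=\{(1,1),(2,2)\}$, then $W_N$ is the direct sum of two independent sample covariance matrices. Its empirical spectral distribution tends to the Marchenko--Pastur law, as for a single box. So the limiting spectral distribution does not recognise Young shapes.

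\section{Fluctuations of block-shaped random matrices}

Split the $m\times n$ matrix $(\Pi_{ij})$ into its parts on and off the shape,
\[
K(z)=\bigl(A_{ij}\Pi_{ij}(z)\bigr),\qquad L(z)=\bigl((1-A_{ij})\Pi_{ij}(z)\bigr),
\]
and set
\[
Z(z_1,z_2)=\det\bigl(I+K(z_1)L(z_2)^T\bigr),\qquad
\Theta(z_1,z_2)=\sum_{(i,j)\in S}\Pi_{ij}(z_1)\Pi_{ij}(z_2).
\]

\begin{thm}\label{thm:cov}
Let $S$ be any shape, and let the entries be as in Section~\ref{sec:model}.
\begin{enumerate}
\item[(i)] The limiting covariances exist, and
\begin{equation}\label{eq:main}
C(z_1,z_2)=\frac2\beta\log\frac{\zeta(z_1)-\zeta(z_2)}{z_1-z_2}
-\frac2\beta\log Z(z_1,z_2)+\kappa\,\Theta(z_1,z_2).
\end{equation}
\item[(ii)] The coefficient of $(z_1z_2)^{-2}$ in $Z$ is $-\cro(S)$. Moreover, $Z\equiv1$ if and only if $S$ is a Young shape.
\item[(iii)] Suppose that two shapes, with possibly different entry laws but the same $\beta$, have the same $c_{kl}$ for all $k,l$. Then they have the same $M$, $Z$ and $\kappa\Theta$. In particular they have equally many crossings, and if one is a Young shape, so is the other.
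\end{enumerate}
\end{thm}

\begin{rem}
The assumption on $\beta$ in (iii) is needed. A single box with real Gaussian entries and a crossing with complex Gaussian entries have the same limiting covariances.
\end{rem}

\begin{cor}\label{cor:zero}
Let $\kappa=0$. Then
\begin{equation}\label{eq:c22}
c_{22}=\frac2\beta\bigl(4M_3-2M_1^2+4\cro(S)\bigr),
\end{equation}
and formula~\eqref{eq:wishart} holds if and only if $S$ is a Young shape. For the staircase $(r,r-1,\dots,1)$,
\begin{equation}\label{eq:stair}
c_{kl}=\frac2\beta\,\frac r{r+1}\,\frac{kl}{k+l}\binom{(r+1)k}{k}\binom{(r+1)l}{l}.
\end{equation}
\end{cor}

Once a shape is known to be a Young diagram, one may ask which diagram it is. Transposition preserves singular values, so $\lambda$ and $\lambda'$ can never be told apart.

\begin{dfn}
Fix the entry law. A Young diagram $\lambda$ is \emph{audible} if every shape with the same limiting covariances is equivalent to $\lambda$ or to $\lambda'$.
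\end{dfn}

\begin{thm}\label{thm:hear}
Let the entries be as in Section~\ref{sec:model}.
\begin{enumerate}
\item[(i)] For every $r\ge1$ there is a nonzero polynomial $Q_r$ in $2r$ variables, independent of the entry law, with the following property. If $\kappa\ne0$, every Young diagram with $r$ corners and $Q_r(a,b)\ne0$ is audible.
\item[(ii)] If $\kappa=0$, two Young diagrams have the same limiting covariances if and only if they have the same limiting moments. In particular, $\lambda$ is not audible if both $\lambda$ and $\lambda'$ have a repeated part.
\end{enumerate}
\end{thm}

Fix $r$ and consider the $T^{2r}$ diagrams with all $a_k,b_k\le T$. As $T\to\infty$, the proportion of audible ones is $1-O(1/T)$ for random signs, and at most $2T^{-r}$ for Gaussian entries. The exceptional set in (i) cannot be removed.

\begin{ex}\label{ex:pair}
The diagrams $(5,5,5,1,1,1)$ and $(6,6,3,3)$ have the same limiting covariances for every entry law as in Section~\ref{sec:model}.
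\end{ex}

\section{Gaussian matrices of finite size}

For complex Gaussian entries, formula~\eqref{eq:c22} has an exact version, and no dilation is needed. We say that $q$ random points of $(0,\infty)$ form a \emph{polynomial ensemble} if their joint density is proportional to
\[
\prod_{i<j}(x_j-x_i)\,\det\bigl[f_j(x_i)\bigr]_{i,j=1}^q
\]
for some functions $f_j$ with finite absolute moments of all orders.

\begin{thm}\label{thm:finite}
Let $X$ have independent standard complex Gaussian entries on a shape $S$ and zeros elsewhere, and let $W=XX^*$. Then
\begin{equation}\label{eq:exact}
\Var\Tr W^2-4\,\E\Tr W^3+2\,\E\bigl[(\Tr W)^2\bigr]=4\cro(S).
\end{equation}
The following are equivalent:
\begin{enumerate}
\item[(a)] $S$ is a Young shape;
\item[(b)] the left-hand side of~\eqref{eq:exact} vanishes;
\item[(c)] the positive eigenvalues of $W$ form a polynomial ensemble.
\end{enumerate}
\end{thm}

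The implication (a)$\Rightarrow$(c) is known~\cite{AMW,K}. For the converse we show that $\cro(S)$ is exactly the defect in the first Giambelli identity for the averaged Schur functions of $W$.

The test~\eqref{eq:exact} is stable. Let $\dist(S)$ be the least number of boxes of $[m]\times[n]$ that must be added to or removed from $S$ to leave no crossing.

\begin{prop}\label{prop:stable}
For every shape $S\subset[m]\times[n]$,
\[
\frac{\cro(S)}{(mn)^2}\le\frac{\dist(S)}{mn}\le23\left(\frac{\cro(S)}{(mn)^2}\right)^{1/3},
\]
and the exponent $1/3$ cannot be increased, whatever the constant.
\end{prop}

Hence, for any sequence of shapes in $[n]\times[n]$, the left-hand side of~\eqref{eq:exact} is $o(n^4)$ if and only if the shapes are within $o(n^2)$ boxes of Young shapes. The proposition is a bipartite analogue of a lemma of Fox and Sudakov on directed triangles in tournaments~\cite[Lemma 1.3]{FoS}, and our example for sharpness is modelled on theirs.

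\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
Write $K_1=K(z_1)$, $K_2=K(z_2)$, $L_2=L(z_2)$ and $D=\det(I-K_1K_2^T)$. Part (i) is the combination of two lemmas.

\begin{lem}\label{lem:walks}
The limits $c_{kl}$ exist, and $C=-\frac2\beta\log D+\kappa\,\Theta$.
\end{lem}

\begin{lem}\label{lem:factor}
$Z=D\cdot\dfrac{\zeta(z_1)-\zeta(z_2)}{z_1-z_2}$.
\end{lem}

For (ii), note that
\[
(K_1L_2^T)_{ii'}=\sum_{j\in S_i\setminus S_{i'}}\Pi_{ij}(z_1)\Pi_{i'j}(z_2),\qquad
\Pi_{ij}(z)=z^{-1}+O(z^{-2}).
\]
The diagonal of this matrix is zero. Expanding $Z$ in principal minors, we see that $Z-1$ is divisible by $(z_1z_2)^{-2}$. By~\eqref{eq:cr}, the coefficient of that monomial is $-\cro(S)$. So $Z\equiv1$ forces $S$ to be a Young shape. Conversely, if $S_1\supset S_2\supset\cdots$, then $K_1L_2^T$ is strictly upper triangular and $Z\equiv1$.

For (iii), mark the quantities of the second model with a tilde. By Lemma~\ref{lem:walks},
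\[
\log\frac{\widetilde D}{D}=\frac\beta2\bigl(\widetilde\kappa\,\widetilde\Theta-\kappa\,\Theta\bigr).
\]
Fix a large $z_2$. Then $g=\widetilde D/D$ and the right-hand side $f$ are algebraic in $z_1$. They are therefore meromorphic on a common compact Riemann surface, where $df=dg/g$. If $f$ were nonconstant it would have a pole, and $df$ would have a pole of order at least two. But $dg/g$ has only simple poles. Thus $f$ is constant, and $f=0$ because it vanishes at $z_1=\infty$.

We conclude that $\kappa\Theta=\widetilde\kappa\widetilde\Theta$ and $D=\widetilde D$. Since $D=1-M(z_1)/z_2+O(z_2^{-2})$, we get $M=\widetilde M$. Lemma~\ref{lem:factor} then gives $Z=\widetilde Z$, and (ii) finishes the proof.
\end{proof}

We turn to the two lemmas. Formulae like Lemma~\ref{lem:walks} are known for matrices with a variance profile~\cite{AZ,HLN}. We include the proof, following the counting scheme of Anderson and Zeitouni~\cite{AZ}.

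\begin{proof}[Proof of Lemma~\ref{lem:walks}]
View $NS$ as a bipartite graph on rows and columns. Then $N^k\Tr W_N^k$ is a sum over closed walks of length $2k$ starting at a row. A step from a row to a column contributes the corresponding entry, and a step back contributes the conjugate entry.

A pair of walks, of lengths $2k$ and $2l$, contributes to the covariance only if the walks share an edge and every edge of their union is used at least twice. The union is then connected and has at most $k+l$ edges. If it is a tree, each walk uses each edge an even number of times, so a shared edge is used at least four times and there are at most $k+l-1$ edges. In all cases the union has $V\le k+l$ vertices.

Group the pairs by isomorphism type and by the row or column of $S$ to which each vertex belongs. There are finitely many groups. Each has $N^V(1+o(1))$ members and carries the factor $N^{-k-l}$. Only $V=k+l$ survives in the limit, and this happens in two ways.

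\emph{The union is a tree.} Exactly one edge is shared, and it is used twice by each walk. Every other edge is used twice by a single walk. The covariance of the two words is $\E|\xi|^4-1=\frac2\beta+\kappa$. Given the label $(i,j)\in S$ of the shared edge, each walk is specified by a labelled plane tree at either end of that edge and by a starting point. There are $k$ starting points for the first walk and $l$ for the second. The contribution to $C$ is therefore $(\frac2\beta+\kappa)\Theta$, and $\Theta=\Tr K_1K_2^T$.

\emph{The union has exactly one cycle}, of length $2q\ge4$, and every edge is used exactly twice. A shared edge is used once by each walk. The edges used an odd number of times by a closed walk form a subgraph with even degrees, which here must be the cycle. So each walk goes round the cycle once and explores its own plane tree at each of the $2q$ vertices. The covariance is $1$ if the two directions are opposite and $|\E\xi^2|^{2q}$ if they agree. These add up to $2/\beta$. Orient the cycle along the first walk and mark one of its $q$ rows. Summing over labels and trees gives $\Tr(K_1K_2^T)^q$, and the starting points again give $kl$. The contribution to $C$ is $\frac2{\beta q}\Tr(K_1K_2^T)^q$.

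Now sum over $q$ and use $-\log D=\sum_{q\ge1}\frac1q\Tr(K_1K_2^T)^q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:factor}]
Let $\mathbf 1$ denote a column of ones of the appropriate size, and put
\[
H=\frac1{z_1z_2}\diag\bigl(y_i(z_1)y_i(z_2)\bigr)\,A\,\diag\bigl(w_j(z_1)w_j(z_2)\bigr).
\]
Conjugation by $\diag(y_i(z_2))$ turns $K_1K_2^T$ into $HA^T$, and $K_1L_2^T$ into $H\mathbf 1\mathbf 1^T-HA^T$. Rewrite~\eqref{eq:trees} as $1/y_i=1-(Aw)_i/z$ and $z/w_j=z-(A^Ty)_j$. Subtracting these equations at $z_1$ and $z_2$ gives
\begin{align*}
y_i(z_1)-y_i(z_2)&=y_i(z_1)y_i(z_2)\sum_jA_{ij}\Bigl(\frac{w_j(z_1)}{z_1}-\frac{w_j(z_2)}{z_2}\Bigr),\\
\frac{w_j(z_1)}{z_1}-\frac{w_j(z_2)}{z_2}&=\frac{w_j(z_1)w_j(z_2)}{z_1z_2}
\Bigl(z_2-z_1+\sum_iA_{ij}\bigl(y_i(z_1)-y_i(z_2)\bigr)\Bigr).
\end{align*}
So the vector $e=(y(z_1)-y(z_2))/(z_2-z_1)$ satisfies $(I-HA^T)e=H\mathbf 1$. Hence
\[
I-HA^T+H\mathbf 1\mathbf 1^T=(I-HA^T)(I+e\mathbf 1^T).
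\]
Take determinants and use $1+\sum_ie_i=1-\frac{M(z_1)-M(z_2)}{z_1-z_2}$.
\end{proof}

For a Young diagram, the system~\eqref{eq:trees} has a rational solution in the variable $\zeta$. A scalar equation for $M$ was first obtained in~\cite{BCHW}; we also need the individual $\Pi_{ij}$.

\begin{lem}\label{lem:rational}
Let $\lambda$ have the word $v_0p_1\cdots p_rv_r$, and write $\zeta_1=\zeta(z_1)$, $\zeta_2=\zeta(z_2)$. Then
\begin{equation}\label{eq:z}
z=\frac{\prod_{t=0}^r(\zeta-v_t)}{\prod_{t=1}^r(\zeta-p_t)},
\end{equation}
and
\begin{equation}\label{eq:Theta}
\Theta=\sum_{1\le k\le l\le r}(p_k-v_{k-1})(p_l-v_l)\,\pi_{kl}(\zeta_1)\pi_{kl}(\zeta_2),\qquad
\pi_{kl}(\zeta)=\frac{\prod_{t=k}^{l-1}(\zeta-v_t)}{\prod_{t=k}^{l}(\zeta-p_t)}.
\end{equation}
\end{lem}

\begin{proof}
Group the $a_k$ rows of length $\ell_k$, and the $b_l$ columns of length $a_1+\dots+a_l$. The block $(k,l)$ lies in $\lambda$ if and only if $k\le l$. Treat $\zeta$ as a variable near $\infty$, define $z$ by~\eqref{eq:z}, and assign to these groups the values
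\[
y_{(k)}=\prod_{t\ge k}\frac{\zeta-v_t}{\zeta-p_t},\qquad
w_{(l)}=\prod_{t\le l}\frac{\zeta-v_{t-1}}{\zeta-p_t}.
\]
Then $y_{(k)}w_{(l)}/z=\pi_{kl}$ for $k\le l$. Because $b_l=(\zeta-v_l)-(\zeta-p_l)$, the sum $\sum_{l\ge k}b_l\pi_{kl}$ telescopes to $y_{(k)}-1$. Likewise $\sum_{k\le l}a_k\pi_{kl}=w_{(l)}-1$. So~\eqref{eq:trees} holds. Since $z\sim\zeta$, this is the solution analytic at $z=\infty$.

Finally, $a_ky_{(k)}=(\zeta-v_{k-1})y_{(k)}-(\zeta-v_k)y_{(k+1)}$ with $y_{(r+1)}=1$, and $\sum_ka_k=v_r$. Hence $M=\sum_ka_k(y_{(k)}-1)=z-\zeta$, so the variable $\zeta$ is indeed $\zeta(z)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:zero}]
The first two assertions follow from Theorem~\ref{thm:cov}(i),(ii), the divisibility of $Z-1$ by $(z_1z_2)^{-2}$, and the expansion
\[
\frac{\zeta(z_1)-\zeta(z_2)}{z_1-z_2}=1+\sum_{k,l\ge1}M_{k+l-1}z_1^{-k}z_2^{-l}.
\]

For the staircase, all peaks equal $r+1$ and all valleys equal $r$. With $t=\zeta-r-1$, formula~\eqref{eq:z} reads $z=(1+t)^{r+1}/t^r$. Differentiate~\eqref{eq:wishart} in $z_1$ and $z_2$, multiply by $z_1^kz_2^l$, and integrate over large circles with $|z_2|\ll|z_1|$. The term $(z_1-z_2)^{-2}$ integrates to zero, and we are left with
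\[
\frac\beta2c_{kl}=\frac1{(2\pi\mathrm i)^2}\oint\!\oint\frac{z(t_1)^kz(t_2)^l}{(t_1-t_2)^2}\,dt_1\,dt_2
=\sum_{j\ge0}jB_j,\qquad B_j=\binom{(r+1)k}{k-j}\binom{(r+1)l}{l+j}.
\]
Set $U_j=(rk+j)(l+j)B_j$. Then $U_{j+1}=(k-j)(rl-j)B_j$, so $U_j-U_{j+1}=(r+1)(k+l)jB_j$. The sum therefore equals $U_0/((r+1)(k+l))$, which is~\eqref{eq:stair}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hear}]
For (ii), equal moments give equal covariances by~\eqref{eq:wishart}, and the converse is Theorem~\ref{thm:cov}(iii). By Section~\ref{sec:known}, $\lambda$ has the same moments as some partition without repeated parts. This gives the last assertion.

We prove (i). Regard $v_0,\dots,v_r,p_1,\dots,p_r$ as $2r+1$ letters, and let $\omega_0=v_0p_1\cdots p_rv_r$. Consider words
\[
\omega=\tilde v_0\tilde p_1\tilde v_1\cdots\tilde p_{\tilde r}\tilde v_{\tilde r}
\]
in these letters, whose positions are alternately called valleys and peaks. The \emph{ratio} of a set of positions is the Laurent monomial obtained by dividing the product of its valleys by the product of its peaks. Call $\omega$ \emph{admissible} if
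\begin{itemize}
\item it has at most $r(r+2)$ peaks, and all of them are $p$-letters;
\item it has the same ratio as $\omega_0$;
\item for some real values of the letters, each peak is larger than its two neighbours.
\end{itemize}
There are finitely many admissible words. In each of them every $v$-letter occurs exactly once, as a valley. Let $\Theta_\omega$ be the expression~\eqref{eq:Theta} for the word $\omega$. The letters are linear forms in $(a,b)$, so $\Theta_\omega$ is a rational function of $(a,b,\zeta_1,\zeta_2)$.

\begin{claim}\label{cl:finite}
Let $\kappa\ne0$, and let $\lambda$ have $r$ corners and $2r+1$ distinct peaks and valleys. Every shape with the same limiting covariances is equivalent to a Young diagram $\mu$ that has the same $\Theta$, and whose word is an admissible word in the peaks and valleys of $\lambda$.
\end{claim}

\begin{claim}\label{cl:words}
If $\omega$ is admissible and $\Theta_\omega=\Theta_{\omega_0}$ identically in $(a,b,\zeta_1,\zeta_2)$, then $\omega$ is $\omega_0$ or its reversal.
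\end{claim}

The claims imply (i). For each admissible $\omega$ other than $\omega_0$ and its reversal, clear the denominators of $\Theta_\omega-\Theta_{\omega_0}$. By Claim~\ref{cl:words}, some coefficient of the resulting polynomial in $\zeta_1,\zeta_2$ is a nonzero polynomial in $(a,b)$. Let $Q_r$ be the product of one such coefficient for each $\omega$ and of the differences of all pairs of letters. If $Q_r(a,b)\neq0$, the word of $\mu$ in Claim~\ref{cl:finite} can only be $\omega_0$ or its reversal. Thus $\mu=\lambda$ or $\mu=\lambda'$.

\emph{Proof of Claim~\ref{cl:finite}.}
By Theorem~\ref{thm:cov}(iii), the shape is equivalent to a Young diagram $\mu$ with the same $\zeta$ and, as $\kappa\ne0$, the same $\Theta$. So the rational functions~\eqref{eq:z} and~\eqref{eq:Theta} agree for $\lambda$ and $\mu$.

For real $\zeta_1=\zeta_2=\zeta$, the function~\eqref{eq:Theta} is a positive combination of squares, among which are the $(\zeta-p_k)^{-2}$. Its poles are therefore exactly the values of the peaks. Hence every peak of $\mu$ is one of the $p_k$. By~\eqref{eq:z}, every valley of $\mu$ is one of the $v_k$ or one of the $p_k$, and the word of $\mu$ has the same ratio as $\omega_0$. Its peaks exceed their neighbours by~\eqref{eq:ab}.

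It remains to bound the number of peaks. Fix $k$, and consider the maximal runs of consecutive positions with values at least $p_k$ in the word of $\mu$. In one run, the number of peaks minus the number of valleys is $1$ minus the number of ends of the word that the run contains. Summed over the runs, this difference is the same for $\mu$ as for $\lambda$, and so it is at most $r$. Thus there are at most $r+2$ runs. A peak equal to $p_k$ is a run by itself, so $\mu$ has at most $r(r+2)$ peaks.

\emph{Proof of Claim~\ref{cl:words}.}
The expression~\eqref{eq:Theta} is unchanged when $\zeta_1$, $\zeta_2$ and all letters are shifted by the same amount. By~\eqref{eq:ab}, the identity therefore holds with the letters as independent variables. Put $\zeta_1=\zeta_2=0$. Then $\Theta_\omega$ becomes the Laurent polynomial
\[
\sum_{k\le l}(\tilde p_k-\tilde v_{k-1})(\tilde p_l-\tilde v_l)
\left(\frac{\tilde v_k\cdots\tilde v_{l-1}}{\tilde p_k\cdots\tilde p_l}\right)^2 .
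\]
On expanding, a $v$-letter gets an odd exponent only when it is taken from one of the two linear factors. Each $v$-letter occurs once in $\omega$. So exactly one term is odd in both $v_{i-1}$ and $v_i$, namely $v_{i-1}v_iR_i^2$, where $R_i$ is the ratio of the string strictly between these two letters. Comparison with $\omega_0$ gives $R_i=1/p_i$.

Give the letters real values as in the definition of admissibility. Suppose that this string has more than one position. Then each of its peaks has a smaller neighbour inside the string. A letter of least value in the string therefore occurs there only as a valley, and has a positive exponent in $R_i$. This is impossible, so the string is the single letter $p_i$.

As this holds for every $i$, the word $\omega$ contains $\omega_0$ or its reversal as a string of consecutive letters. The remaining positions have ratio $1$, and each peak among them has a smaller neighbour among them. The same argument with a letter of least value shows that no positions remain.
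\end{proof}

\begin{proof}[Verification of Example~\ref{ex:pair}]
The two words are $(5,8,4,7,6)$ and $(6,8,5,7,4)$, so~\eqref{eq:z} is the same for both. Put $f=1/(\zeta-8)$ and $g=1/(\zeta-7)$, and write $\langle h\rangle=h(\zeta_1)h(\zeta_2)$. By~\eqref{eq:Theta}, the two functions $\Theta$ are
\[
12\langle f\rangle+3\langle g\rangle+3\langle4f-3g\rangle
\qquad\text{and}\qquad
6\langle f\rangle+6\langle g\rangle+6\langle3f-2g\rangle .
\]
In the basis $f,g$ both have the matrix $\left(\begin{smallmatrix}60&-36\\-36&30\end{smallmatrix}\right)$. Now apply~\eqref{eq:main} with $Z\equiv1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $t_k=\Tr W^k$ and $d=|S|$. Let $\rho_i$ and $\gamma_j$ be the row and column sums of $A$, and put
\[
T=\sum_i\rho_i^3+\sum_j\gamma_j^3,\qquad P=\sum_{(i,j)\in S}\rho_i\gamma_j,\qquad Q=\Tr(AA^T)^2 .
\]
The six Wick pairings in $\E t_3$ give two stars, three paths and one triple edge. Thus
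\[
\E t_3=T+3P+d .
\]
Next, $t_2=\sum X_{ij}\overline{X_{i'j}}X_{i'j'}\overline{X_{ij'}}$. Wick ordering gives the orthogonal decomposition
\[
t_2-\E t_2=2\sum_{(i,j)\in S}(\rho_i+\gamma_j)\bigl(|X_{ij}|^2-1\bigr)+{:}t_2{:}\,.
\]
The first term has variance $4\sum_S(\rho_i+\gamma_j)^2=4T+8P$. The variance of the Wick product ${:}t_2{:}$ is the sum over the four complete pairings between two copies of $t_2$. Two of them match the closed walks and give $Q$ each. The other two force $i=i'$ and $j=j'$, and give $d$ each. So
\[
\Var t_2=4T+8P+2Q+2d .
\]
The variable $t_1$ has the Gamma law with parameter $d$, so $\E t_1^2=d(d+1)$. The left-hand side of~\eqref{eq:exact} is therefore $2(d^2-2P+Q)$. On the other hand,
\[
d^2-2P+Q=\sum_{i,i',j,j'}A_{ij}A_{i'j'}(1-A_{ij'})(1-A_{i'j})=2\cro(S).
\]
This proves~\eqref{eq:exact} and the equivalence of (a) and (b).

Assume (a), and insert the columns of $X$ from the shortest to the longest. The first column gives one eigenvalue, with a Gamma law. Inserting a column of length $h$ means padding $W$ with zeros to size $h\times h$ and adding $gg^*$, where $g\in\mathbb C^h$ is an independent standard Gaussian vector. By~\cite[Propositions 5.1 and 5.2]{K}, if the positive eigenvalues form a polynomial ensemble before this operation, they do so after it. The formulae given there keep the $f_j$ in the span of the functions $x^k(\log x)^le^{-x}$ with integers $k,l\ge0$, so all moments are finite. This proves (c).

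Assume (c), and let $s_\nu$ be the Schur function of the eigenvalues of $W$. In a polynomial ensemble, the averages $\E s_\nu$ satisfy Giambelli's determinantal formula~\cite[Theorem 2.2]{ASW}, a property introduced in~\cite{BOS}. For $\nu=(2,2)$ it says that
\[
G=\E s_{(2,2)}-\E s_{(2,1)}\,\E s_{(1)}+\E s_{(2)}\,\E s_{(1,1)}
\]
vanishes. We compute $G$ for an arbitrary shape. We have $s_{(1)}=t_1$ and
\[
s_{(2,2)}=\frac{t_1^4+3t_2^2-4t_1t_3}{12},\quad s_{(2,1)}=\frac{t_1^3-t_3}3,\quad
s_{(2)}=\frac{t_1^2+t_2}2,\quad s_{(1,1)}=\frac{t_1^2-t_2}2 .
\]
With $t_1'$ an independent copy of $t_1$, this gives
\[
G=\tfrac14\Var t_2-\tfrac13\Cov(t_1,t_3)+\tfrac1{24}\E(t_1-t_1')^4 .
\]
The Gamma law gives $\E(t_1-t_1')^4=12d(d+1)$. Since $t_1$ is independent of $W/t_1$, we have $\E t_1t_3=(d+3)\E t_3$, so $\Cov(t_1,t_3)=3\E t_3$. By~\eqref{eq:exact}, $G=\cro(S)$. Hence (c) implies (a).
\end{proof}

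\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Every crossing must contain a modified position, and a position lies in at most $mn$ crossings. This gives the lower bound.

For the upper bound, order the rows by decreasing length and set $\delta_{ii'}=|S_{i'}\setminus S_i|$ for $i<i'$. Then $\delta_{ii'}\le|S_i\setminus S_{i'}|$, so $\sum_{i<i'}\delta_{ii'}^2\le\cro(S)$. Let $e_j$ be the least number of changes that bring column $j$ of $A$ to the form $(1,\dots,1,0,\dots,0)$. After these changes the columns are nested, so $\dist(S)\le\sum_je_j$.

Fix an integer $h\ge1$. Extend every column by ones above and zeros below, and cut the row indices into consecutive blocks of length $h$. Let $n_t$ be the number of ones of column $j$ in block $t$, and put $I_j=\sum_t(h-n_t)n_{t+1}$. This counts the pairs formed by a zero in one block and a one in the next. Only the original rows take part in such pairs. So $\sum_jI_j$ is a sum of at most $mh$ of the $\delta_{ii'}$, and by Cauchy--Schwarz
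\begin{equation}\label{eq:CS}
\sum_jI_j\le\sqrt{mh\cro(S)}.
\end{equation}

Suppose $I_j<h^2/4$. Then no $t$ has $n_t\le h/2\le n_{t+1}$. Hence there is $\tau$ with $n_t>h/2$ for $t<\tau$ and $n_t\le h/2$ for $t\ge\tau$. The zeros in the blocks $t<\tau-1$ and the ones in the blocks $t>\tau$ number at most $2I_j/h<h/2$ in total. The zeros in block $\tau-1$ and the ones in block $\tau$ number at most $h$. Thus $e_j<3h/2$.

By~\eqref{eq:CS}, at most $4h^{-3/2}\sqrt{m\cro(S)}$ columns have $e_j\ge3h/2$. For $x\ge3/2$, take $h=\lfloor2x/3\rfloor\ge x/3$ to get
\[
\#\{j\colon e_j>x\}\le Bx^{-3/2},\qquad B=21\sqrt{m\cro(S)}.
\]
For $0<x<3/2$ the same bound follows from~\eqref{eq:CS} with $h=1$, since then $e_j>0$ implies $I_j\ge1$. Therefore
\[
\dist(S)\le\int_0^\infty\min\bigl(n,Bx^{-3/2}\bigr)\,dx=3n^{1/3}B^{2/3}\le23\,\bigl(mn\cro(S)\bigr)^{1/3}.
\]

For sharpness, dilate the staircase $(r,\dots,1)$ by $2$, and replace each of the $r$ blocks along its border by a crossing. Then $m=n=2r$, there are exactly $r$ crossings, and they are disjoint. So $\dist(S)/(mn)\ge1/(4r)$, while $\cro(S)/(mn)^2=1/(16r^3)$.
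\end{proof}

\section{Outlook}

We leave the following questions open.
\begin{enumerate}
\item Describe all pairs of diagrams that behave as in Example~\ref{ex:pair}. When $\kappa\ne0$, do higher cumulants of the traces separate them?
\item A crossing and a single box have the same limiting spectral distribution, but their $M_k$ differ by a factor $2$. Can a shape with crossings have exactly the same $M_k$ as a Young diagram?
\item Theorem~\ref{thm:finite} concerns polynomial ensembles. Can the positive eigenvalues, for a single shape with crossings, form a determinantal process of another kind?
\item Does Theorem~\ref{thm:cov}(iii) extend to entries with a fixed value of $|\E\xi^2|$ in $(0,1)$?
\end{enumerate}

\end{document}
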